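# The Price of an Unknown In-Degree in Ergodic Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much regret a learner must pay for not knowing the in-degree $K$ of an ergodic factored MDP with $d$-valued factors. We assume that all policies mix rapidly and that their stationary distributions differ by at most a factor $\kappa$. We consider learners that keep regret $\tilde O(\sqrt T)$ when the in-degree is two. If the candidate parents are given in order, the optimal regret at in-degree $K$ is
$$\big(d^{K/2}+(\kappa d^K)^{2/5}+\kappa\big)\sqrt T,$$
up to polynomial factors whose degree is independent of $K$. The lower bound holds for $K\ge3$, $d\ge K+3$, $14\le\kappa\le d^K$ and $T\ge d^{3K}$. The matching algorithm knows neither $K$ nor $\kappa$. Thus ignorance of $K$ is free up to $\kappa=d^{K/4}$, and a second transition occurs at $\kappa=d^{2K/3}$. Without an ordering, and with sufficiently many factors, we prove the larger lower bound $\kappa d^{K/2}\sqrt T$.

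## 1. Introduction

In a factored MDP (FMDP), the state consists of $n$ factors with $d$ values each, and each factor is updated from at most $K$ parents. Structure learning algorithms such as SLF-RMax (Strehl et al., 2007), Met-RMax (Diuk et al., 2009) and SLF-UCRL (Rosenberg & Mansour, 2021) take a bound on $K$ as input.

Chakraborty & Stone (2011) removed this input for ergodic FMDPs. Their LSE-RMax receives an accuracy $\epsilon$ and a planning horizon $T(\epsilon)$ satisfying their Condition 1. With ordered candidate parents, it becomes $O(\epsilon)$-optimal after roughly $d^KT(\epsilon)^3/\epsilon^7$ steps. Guo & Brunskill (2017) also dispense with $K$, under other assumptions and with a rate of $\epsilon^{-6}$. LSE-RMax explores during a fixed fraction of all steps, so its guarantee stops improving with time. A learner told $K$ and the ordering can instead have regret about $d^{K/2}\sqrt T$ (Osband & Van Roy, 2014). We ask how close to this one can get without $K$.

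General model selection methods either square the coefficient, which here would give $d^K\sqrt T$ (Pacchiano et al., 2020; Masoumian & Wright, 2024), or raise $\sqrt T$ to $T^{2/3}$ (Lee et al., 2021). Such losses are unavoidable in several bandit problems (Lattimore, 2015; Hadiji, 2019; Marinov & Zimmert, 2021). Ergodicity offers a way around them, because every state is visited whether or not the learner pays to get there. These results do not say how much it helps.

We measure ergodicity by the largest ratio $\kappa$ between the stationary distributions of two policies, and treat both problems posed by Chakraborty and Stone.

1. For ordered factors, we prove matching lower and upper bounds in the parameter range given in the abstract. The optimal coefficient of $\sqrt T$ has three regimes: $d^{K/2}$, $(\kappa d^K)^{2/5}$ and $\kappa$. Its exponent is below that of the generic $d^K$ whenever $\kappa=d^{\alpha K}$ with $\alpha<1$.
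2. For unordered factors, we prove a lower bound of $\kappa d^{K/2}$ in the same range, once $n$ exceeds a fixed polynomial in $d$ and $\log T$. The free regime therefore depends on the ordering.

Our lower bounds follow the bandit papers above in pairing an easy instance with a hidden improvement, and use random signs as in Paninski (2008). The new element is an FMDP that limits how often a learner can return to any one parent configuration. Our algorithm builds on optimism (Jaksch et al., 2010), randomized checks at every gap scale (Auer et al., 2019), and the observation that a model class can be tested faster than it can be learned (Foster et al., 2019).

Section 2 fixes notation. Sections 3 and 4 prove the lower bounds, Section 5 gives the algorithm, and Section 6 puts the results together.

## 2. Background and Concepts

An FMDP has states $s\in\{0,\dots,d-1\}^n$, actions $A$, a known reward $R(s,a)\in[0,1]$, and transitions $P(s'|s,a)=\prod_iP_{i,a}(s'(i)|s)$. In the *Structure Learning Problem* (SLP), each $P_{i,a}$ depends on at most $K$ unknown factors. In the *Sequential Structure Learning Problem* (SSLP), each $P_{i,a}$ comes with a known ordering of the factors and depends only on the first $K$. We call $K$ the *in-degree*, and write
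$$D=d^K,\qquad \Phi(\kappa,D)=\sqrt D+(\kappa D)^{2/5}+\kappa .$$

Policies are stationary and may be randomized. An FMDP is *$\tau$-mixing* if, under every policy, the $\tau$-step distributions from any two states are within total variation $1/2$. Each policy $\pi$ then has a unique stationary distribution $\mu^\pi$. Put $\nu^\pi(s,a)=\mu^\pi(s)\pi(a|s)$, and let $E_\pi$ be expectation under $\nu^\pi$. The FMDP is *$\kappa$-ergodic* if
$$0<\mu^\pi(s)\le\kappa\,\mu^{\pi'}(s)\quad\text{for all }s,\pi,\pi'.$$
These assumptions follow Wang (2017), except that we do not require $\mu^\pi$ to be near uniform.

The *return* of $\pi$ is $U^\pi=E_\pi R$. An optimal policy $\pi^*$ has return $U^*$, and $\mathrm{Reg}(\pi)=U^*-U^\pi$. The *regret* of a learner is $TU^*-\sum_{t\le T}R(s_t,a_t)$.

The symbols $\lesssim$ and $\tilde O$ hide a polynomial in $n,d,|A|,\tau,\log(T/\delta)$ that does not depend on $K$ or $\kappa$. The letters $c$ and $C$ denote small and large absolute constants.

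**Definition 1.** Let $1\le B\le B'$. A learner is *$(B,B')$-good* if, on every $\tau$-mixing, $\kappa$-ergodic FMDP and with probability at least $0.9$, its regret is at most $B\sqrt T$ when the in-degree is at most two, and at most $B'\sqrt T$ when it is at most $K$.

Such a learner may know $T,\tau,\kappa$ and both candidate in-degrees.

We use one standard fact. Let $Q$ be a $\tau$-mixing model with reward $R+g\in[0,\rho]$, where $g$ is a *bonus*. Its optimality equation has a solution $(U,h)$ (Puterman, 1994, §8.4). That is, the *gaps*
$$G(s,a)=U+h(s)-R(s,a)-g(s,a)-Qh(s,a)$$
satisfy $\min_aG(s,a)=0$. Mixing gives $\mathrm{span}(h)\le\rho\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau\rho$. Since $E_\pi Ph=E_\pi h$ in the true FMDP, every policy satisfies
$$U-U^\pi=E_\pi[G+g+(Q-P)h].\tag{1}$$
For factored $Q$ we also have
$$|(Q-P)h(s,a)|\le \mathrm{span}(h)\sum_{i,y}|Q_{i,a}(y|s)-P_{i,a}(y|s)|.\tag{2}$$

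## 3. Sequential Structure Learning Problem

Throughout Sections 3 and 4, assume
$$K\ge3,\quad d\ge K+3,\quad n\ge K+1,\quad |A|=d,\quad \tau=5K,\quad 14\le\kappa\le D,\quad T\ge D^3.\tag{3}$$

The exponent $2/5$ arises as follows. Let one configuration in every $V$ hide a gain of order $y/\sqrt T$, and let the learner choose among $V$ random configurations for a fee. Free visits cannot resolve an individual configuration if $y^2V\ll\kappa D$. In that case, a regret budget of $\sqrt T$ cannot detect the gains collectively unless $y$ is of order $V^2$. The two constraints meet at $V^5=\kappa D$.

### 3.1. The Hard FMDPs

Fix $V=d^J\le\kappa/14$, so that $0\le J\le K-1$. Fix $\Delta=y/\sqrt T\le1/32$, and put $D_0=d^{K-1}$ and $p=1/(12K)$.

There is a control factor $Z$, a register $X=(X_1,\dots,X_{K-1})$, and a payoff factor $Y$. Any other factors are redrawn uniformly at every step. The values of $Z$ are the *stages* $0,\dots,J$, one *door*, and the remaining *idle* values. To become idle means to take a uniformly random idle value. The process starts idle, and $A=\{0,\dots,d-1\}$.

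- From idle, $Z$ moves to the door with probability $p$, and to stage $j$ with probability $p_j=14p\,d^{J-j}/\kappa$. Otherwise it becomes idle. Note that $\sum_jp_j\le2p$.
- At the door, action 1 (*paying*) leads to stage $J$. After any other action, $Z$ becomes idle.
- At stage $j\ge1$, the action is written into $X_j$, the rest of the register is kept, and $Z$ moves to stage $j-1$.
- At stage 0, actions 1 and 2 are *bets* with signs $\sigma=+1$ and $\sigma=-1$. After any action, $Z$ becomes idle.

Except at stages $j\ge1$, the register is redrawn uniformly. The reward is $\mathbf 1[Y=0]$. For a function $f$ from register values, called *cells*, to $\{-1,0,1\}$, set
$$\Pr(Y'=0)=\begin{cases}1/2&\text{after paying,}\\ 1/2+8\Delta\sigma f(X)&\text{after a bet,}\\ 1/2+\Delta&\text{otherwise.}\end{cases}$$
The other values of $Y'$ are equally likely.

The ordering for $Z$ starts with $Z$, that for $X_i$ with $(Z,X_i)$, and that for $Y$ with $(Z,X)$. The in-degree is at most $K$, and at most two when $f=0$.

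**Lemma 3.1.** *Each of these FMDPs is $5K$-mixing and $\kappa$-ergodic.*

*Proof.* The chain reaches idle within $K+2$ steps, and leaves it with probability at most $3p$ per step. It is therefore idle at time $K+2$ with probability at least $1-3p(K+2)\ge1/2$. In that event $(Z,X)$ is uniform over the idle configurations. Given the preceding state and action, $Y$ is drawn independently, and both $Y=0$ and $Y\ne0$ have probability at least $1/4$. So all $(K+2)$-step distributions share a component of mass $1/4$. Mixing follows from $(3/4)^3<1/2$ and $3(K+2)\le5K$.

Let $\iota$ be the stationary probability of idle. The door has probability $p\iota$ and each stage at most $3p\iota$, so $\iota\ge2/3$. At idle and at the door the register is uniform, so the probability of such a value of $(Z,X)$ varies across policies by a factor of at most $3/2$.

At stage $j$, the digits other than $j+1,\dots,J$ are uniform. Direct entry from idle gives a lower bound. Hence
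$$\frac{2p_j}{3D_0}\le\mu^\pi(Z=j,X=x)\le\frac{3p\,d^{J-j}}{D_0}.$$
The ratio of these bounds is at most $\kappa/3$. Including $Y$ multiplies all ratios by at most 3. □

Draw the values of $f$ independently: each is $\pm1$ with probability $\phi/2$ each and zero otherwise, where $\phi=\min(1,4/V)$. Let $\bar{\mathbf P}$ be the resulting law of the run, and $\mathbf P_0$ its law for $f=0$.

A *context* $(X_{J+1},\dots,X_{K-1})$ has $V$ completions, and $f$ vanishes on all of them with probability at most $e^{-4}$. By Markov's inequality, with probability at least $0.96$, at least half of the contexts have a nonzero completion. Consider the policy that always pays, writes such a completion if one exists, and bets the right sign whenever $f(X)\ne0$. It shows that
$$U^*-(\tfrac12+\Delta)\ \ge\ \tfrac23p\,(\tfrac72\Delta-\Delta)\ \ge\ \frac{\Delta}{8K}.\tag{4}$$

Let $N$ count payments and bets, and put $N_0=7B\sqrt T/\Delta$, so that $N_0\Delta^2=7By$.

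**Lemma 3.2.** *A $(B,B')$-good learner has $\mathbf P_0(N\le N_0)\ge0.89$. If also $\bar{\mathbf P}(N\le N_0)\ge1/2$, then $B'\ge y/(448K)$.*

*Proof.* By Chebyshev's inequality, with probability at least $0.99$ the total reward is within $6\sqrt T$ of the sum of the conditional probabilities of $Y'=0$. For $f=0$ we have $U^*=1/2+\Delta$, so the regret is then at least $\Delta N-6\sqrt T$. This gives the first claim.

For general $f$, a bet gains at most $7\Delta$ over $1/2+\Delta$. By (4), with $\bar{\mathbf P}$-probability at least $0.45$ the regret is at least
$$\frac{\Delta T}{8K}-7\Delta N_0-6\sqrt T\ge\Big(\frac y{8K}-55B\Big)\sqrt T.$$
The same holds for some fixed $f$, so $y/(8K)\le B'+55B\le56B'$. □

Put $\eta=16\Delta$. The *signed outcome* $\xi=\sigma(2\cdot\mathbf 1[Y'=0]-1)$ of a bet in cell $x$ has mean $\eta f(x)$. Nothing else in the run carries information about $f$.

**Lemma 3.3.** *Suppose $\eta^2H\log T\le c$. Under any $f$, with probability at least $0.99$, the following holds for all cells $x$. As long as $x$ has received at most $H$ bets, the posterior mean of $f(x)$ under the above prior is at most $\phi/8$ in absolute value.*

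*Proof.* By Hoeffding's inequality and a union bound, every such partial sum $S$ of signed outcomes satisfies $|S|\le\eta H+C\sqrt{H\log T}$. The likelihood ratios $L_\pm=\prod(1\pm\eta\xi)$ then satisfy $|\log L_\pm|\le\eta|S|+\eta^2H\le1/20$. The claim follows because the posterior mean is
$$\frac{\phi(L_+-L_-)/2}{1-\phi+\phi(L_++L_-)/2}.\qquad\square$$

### 3.2. Choice of $V$ and $y$

**Theorem 3.4.** *Under (3), every $(B,B')$-good learner for SSLP satisfies*
$$B'\ge\frac{c\,\Phi(\kappa,D)}{B\,K d^3\log T}.$$

*Proof.* We treat the three terms of $\Phi$ separately. In each case $y\le cD$, so $T\ge D^3$ makes $\Delta$ and $\Delta^2\log^2T$ as small as required. We use the fact that the KL divergence from a fair sign to a sign with mean $m\in[-\frac12,\frac12]$ is at most $m^2$.

*The term $\kappa$.* Let $V$ be the largest power of $d$ not exceeding $\kappa/14$, and let $y=cV/B$. Stop the run just before $N$ would exceed $N_0$. By convexity and the chain rule, the stopped runs satisfy
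$$\mathrm{KL}(\mathbf P_0\|\bar{\mathbf P})\le\phi N_0\eta^2\le CBy/V.$$
For small $c$, Pinsker's inequality gives $\bar{\mathbf P}(N\le N_0)\ge1/2$. Lemma 3.2 yields $B'\ge c\kappa/(BKd)$.

*The term $(\kappa D)^{2/5}$.* We may assume $D^{1/4}\le\kappa\le D^{2/3}$, since otherwise another term is larger. Let $V$ be the largest power of $d$ not exceeding $\max\{1,(\kappa D)^{1/5}/14\}$. Then $V\le\kappa/14$, $V^5\le\kappa D$ and $V^3\le D$. Put $y=cV^2/(Bd\log T)$, and stop the run as before.

A visit to cell $x$ at stage 0 must begin with an entry to some stage $j$ at which the register agrees with $x$ outside digits $1,\dots,j$. From idle, this has probability $\sum_jp_jd^j/D_0\le2V/(\kappa D_0)$. After a payment it has probability $V/D_0$. By Chernoff's bound, with probability at least $0.99$ no cell is visited more than
$$H=C\Big(\frac V{D_0}\Big(\frac T\kappa+N_0\Big)+\log T\Big)$$
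times. Our choices make
$$\eta^2H\log T\le C\Big(\frac{dV}{D}\Big(\frac{y^2}\kappa+By\Big)\log T+\Delta^2\log^2T\Big)$$
small enough for Lemma 3.3.

Now also stop the run when some posterior mean exceeds $\phi/8$ in absolute value. Under $\mathbf P_0$, the run is never stopped with probability at least $0.87$. Before stopping, each signed outcome has conditional mean at most $\eta\phi$ in absolute value under $\bar{\mathbf P}$. Hence
$$\mathrm{KL}(\mathbf P_0\|\bar{\mathbf P})\le N_0\eta^2\phi^2\le CBy/V^2.$$
This is small, so Pinsker's inequality and Lemma 3.2 give $B'\ge c(\kappa D)^{2/5}/(BKd^3\log T)$.

*The term $\sqrt D$.* Take $V=1$ and $y=c\sqrt{D_0/\log T}$, and do not stop the run. The register is now redrawn at every step. With probability at least $0.99$, no cell is visited more than $H=C(T/D_0+\log T)$ times, and Lemma 3.3 applies to this $H$.

While all posterior means are at most $1/8$ in absolute value, the conditional probability of $Y'=0$ under $\bar{\mathbf P}$ is at most $1/2+\Delta$. By (4) and Chebyshev's inequality, the regret is at least $(y/(8K)-6)\sqrt T$ with $\bar{\mathbf P}$-probability at least $0.9$. Thus $B'\ge y/(56K)$. □

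The last case does not involve $B$, so it also applies to learners that are told $K$.

## 4. Structure Learning Problem

With ordered factors, a learner can concentrate its bets on a few cells. Without an ordering, we can prevent this by surrounding each parent with decoys. Marinov & Zimmert (2021) similarly hide one relevant coordinate among random ones.

**Theorem 4.1.** *Assume (3) and $n\ge CK^3d^2\log T$. Every $(B,B')$-good learner for SLP satisfies*
$$B'\ge\frac{c\,\kappa\sqrt D}{B\,Kd^2\log T}.$$

*Proof.* Let $V=d^J$ be the largest power of $d$ not exceeding $\kappa/14$, and let $y=cV\sqrt{D_0/\log T}/B$. Then $\Delta\le1/32$.

*Construction.* Modify Section 3.1 by inserting a new value of $Z$ between stage 0 and idle. Bets are now placed there instead of at stage 0. Add factors $W_{j,z,r}$ for $1\le j<K$, $0\le z<d$ and $1\le r\le\omega=\lceil CK^2d\log T\rceil$.

If $Z=0$, and either $j>J$ or $X_j=z$, then group $(j,z)$ is *activated*: its $\omega$ factors take independent uniform nonzero values. Otherwise they become zero. To give every state positive probability, each update of a $W$ factor is replaced by a uniform value with probability $1/(100nT)$.

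Draw $z_j$ and $r_j$ uniformly and independently for each $j$. Bets now use $f\big((W_{j,z_j,r_j})_{j<K}\big)$, where $f$ is an independent uniform sign on each tuple with no zero entry, and is zero elsewhere. The in-degree is at most $K$, and at most two for $f=0$.

The proof of Lemma 3.1 allows for the extra step. At the new value of $Z$, the law of $W$ is a fixed kernel applied to the preceding $(Z,X)$, and elsewhere $W$ has a fixed law. So the mixing and ratio bounds are unchanged. The policy that pays and writes $z_1,\dots,z_J$ gives (4), and Lemma 3.2 holds as before.

*Few bets collide.* Call a bet *live* if its tuple has no zero entry. Two live bets *collide* if their tuples are equal. Under $\mathbf P_0$ the run is independent of $(z,r)$. With probability at least $0.87$, all of the following hold:

- $N\le N_0$;
- no update is replaced;
- any two activations of a group agree in at most $(1+1/K)\omega/(d-1)$ places, by Chernoff's bound.

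Fix such a run. Each bet is live with probability $1/V$ over $z$. Given $z$, two live bets collide with probability at most $((1+1/K)/(d-1))^{K-1}\le e^2/D_0$ over $r$. Two applications of Markov's inequality show that, with probability at least $0.9$, there are at most $H=CN_0^2/(V^2D_0)$ colliding pairs.

*Few collisions reveal little.* Fix $(z,r)$. Stop the run before $N$ exceeds $N_0$ or the number of collisions exceeds $H$. Also stop it when, for some tuple, the sum $S$ of its $m$ signed outcomes has $S^2>Cm\log T$. Averaged over $(z,r)$, the $\mathbf P_0$-probability of never stopping is at least $0.76$.

The posterior mean of $f$ at a tuple is $\tanh(S\operatorname{artanh}\eta)$, which has absolute value at most $\eta|S|$. A live bet that creates $m$ collisions therefore adds at most $C\eta^4m\log T$ to the KL divergence. The total is at most
$$C\eta^4H\log T\le\frac{C(By)^2\log T}{V^2D_0},$$
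which is small. Pinsker's inequality gives $\bar{\mathbf P}(N\le N_0)\ge1/2$, and Lemma 3.2 completes the proof. □

## 5. Learn, Probe and Test

We now match Theorem 3.4 with an algorithm for SSLP, called Learn, Probe and Test (LPT). It receives the orderings, $R$, $\tau$, $T$ and $\delta$. We assume $n\ge2$ and place no limit on computation.

### 5.1. Rounds and Cells

Let $\ell$ be the least odd integer above $Cn\log(nd|A|T/\delta)$. Each event said to hold w.h.p. fails with probability at most $\mathrm{poly}(T)e^{-c\ell}$. We use only $\mathrm{poly}(n,|A|,T,d^n)$ such events, so all of them hold together with probability at least $1-\delta$.

A *round* follows one policy $\pi$ for $2\ell+2$ stretches of $\tau\ell+1$ steps, and records the last transition of each stretch. This gives one *public* sample, one *test* sample and $2\ell$ *reference* samples. Given the past, each is within total variation $2^{-\ell}$ of a draw $(s,a)\sim\nu^\pi$, $s'\sim P(\cdot|s,a)$. By coupling, we may treat them as independent exact draws.

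Let $\pi_t$ be the policy of round $t$. Telescope the bias of each policy, whose span is at most $2\tau$, over the period in which it is played. Azuma's inequality then gives, w.h.p.,
$$\text{regret}\lesssim\sum_t\mathrm{Reg}(\pi_t)+\#\{\text{policy changes}\}+\sqrt T.\tag{5}$$

A *row* is a triple $(i,a,y)$. Its *cells of depth $k$* are the $d^k$ disjoint sets of pairs $(s,a)$ obtained by fixing the first $k$ factors in the ordering of $P_{i,a}$. A sample in such a cell yields the *observation* $\mathbf 1[s'(i)=y]$. Every pair $(s,a)$ lies in $nd$ cells of each depth. If a model $Q$ has in-degree at most the depth of a cell $b$, then $Q_b$ denotes its mean observation there.

LPT works at a *level* $k$, initially 2. It runs *epochs* with parameters $N=4,16,64,\dots$, each using fresh data. If an epoch *rejects*, LPT increases $k$ by one and restarts at $N=4$.

For a depth-$k$ cell $b$, let $M_b$ be its number of public samples in the epoch, and $\hat p_b$ their mean observation (zero if there are none). Define the widths
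$$w_b=\min\{1,\sqrt{\ell/M_b}\},\qquad w(s,a)=\sum_{b\ni(s,a)}w_b.$$
For a deeper cell $e$, let $\bar e$ be the depth-$k$ cell of the same row that contains it. Put $\Lambda=4\tau nd$.

### 5.2. The Algorithm

**Algorithm 1: one epoch of LPT.**

1. **Learn** ($N$ rounds). Replan at the start and whenever some $M_b$ reaches a power of two, holding the widths fixed in between. Consider the $\tau$-mixing models $Q$ of in-degree at most $k$ with $|Q_b-\hat p_b|\le w_b$ for all $b$. Reject if there are none. Otherwise choose one that maximizes the optimal return $U^+$ with bonus $80\tau w$. Play its zero-gap policy, with one exception: in a state where some actions have $32\tau w(s,a)>1$, choose uniformly among those actions.

2. **Freeze.** Among the last $N/2$ rounds, take one with the smallest $U^+$. From now on $Q$, $w$ and $U^+$ refer to that round. Let $U,h,G$ be the optimal return, bias and gaps of $Q$ with bonus $g=\min(1,32\tau w)$. Thus $\mathrm{span}(h)\le4\tau$.

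3. **Survey** ($\sqrt N$ rounds). Play uniformly random actions. Then consider every row, every depth $k'$ with $k<k'\le n$, and all powers of two $\Delta\le1$ and $q\le N$ with $1\le q\Delta\le\sqrt N$. Put $r=\sqrt N/(q\Delta)$, and form two lists of depth-$k'$ cells of that row:
   - the *random list* has $r$ distinct uniformly random cells, or all cells if there are fewer than $r$;
   - the *seen list* has the cells matching the states of the first $r$ public survey samples.

4. **Probe** ($N$ rounds). A cell on a list is *active* until it has received $2\ell q$ test samples in this step, and is then *complete*. In state $s$, call $a$ *eligible* if $(s,a)$ lies in an active cell of a list whose $\Delta$ satisfies $G(s,a)\le\Lambda\Delta$. Play uniformly among the eligible actions and one fixed action with $G(s,a)=0$.

5. **Test.** Use $M_b$ and $\hat p_b$ from the whole epoch. Reject if $|\hat p_b-Q_b|>3w_b$ for some $b$.

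   For each complete cell $e$ of each list, split its $2\ell q$ test observations into $2\ell$ consecutive groups, with means $\bar o_{e,1},\dots,\bar o_{e,2\ell}$. Put
   $$A_{e,j}=\frac1{\max(1,M_{\bar e})}\sum_{o}(\bar o_{e,j}-o),$$
   where $o$ ranges over the observations in $\bar e$ of the $j$-th reference samples of all rounds of the epoch. Let $E$ be either a single complete cell of the list or the set of all its complete cells. Reject if, for any such $E$,
   $$\operatorname*{median}_{1\le j\le\ell}\ q\sum_{e\in E}A_{e,2j-1}A_{e,2j}>48\sqrt{|E|}.\tag{6}$$

6. **Monitor** (throughout, if $N>4$). Let $U^-$ be the previous epoch's $U$. Reject as soon as the sum of $U^--R(s,a)$ over this epoch's public samples exceeds $\Gamma\sqrt{d^kN}$. The factor $\Gamma\lesssim1$ is fixed in Lemma 5.2.

The statistic (6) compares each cell with fresh reference data rather than with $Q$. This keeps the estimation error of $Q$ out of the threshold.

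### 5.3. Analysis

Probability statements about an epoch refer to running it with the monitor and the time limit switched off. Let $\bar M_b=\sum_t\nu^{\pi_t}(b)$, summed over the epoch so far. Let $\bar p_b$ be the mean observation in $b$ under the measure $\sum_t\nu^{\pi_t}$. Freedman's inequality gives the following facts w.h.p., at any level.

**(F1)** At all times, the public and test counts of each depth-$k$ cell $b$ lie in $[\bar M_b/2-\ell/8,\ 2\bar M_b+\ell]$, and $|\hat p_b-\bar p_b|\le\min\{1,\sqrt{\ell/M_b}\}$. Indeed, counts and sums of observations are within $c(\sqrt{\ell\bar M_b}+\ell)$ of the sums of their conditional means.

**(F2)** In step 1, the widths $w_t$ in use satisfy $\sum_tE_{\pi_t}w_t^2\lesssim d^k$, and hence $\sum_tE_{\pi_t}w_t\lesssim\sqrt{d^kN}$. To see this, note that the count behind a width in use is at least half the current count. So the squared widths of one cell, summed over its public samples, total at most $1+\sum_{j\le N}2\ell/j\lesssim1$.

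**(F3)** In step 4, $\sum_tE_{\pi_t}G\lesssim\sqrt N$. Here a test sample with $G>0$ can be charged to an active cell that made its action eligible. Each of the $\tilde O(1)$ lists is charged at most $r\cdot2\ell q\cdot\Lambda\Delta\lesssim\sqrt N$.

**(F4)** Partial sums of public rewards are within $C\sqrt{N\ell}$ of the corresponding sums of $U^{\pi_t}$.

**Lemma 5.1.** *W.h.p., the following hold for every list of depth at least $K$ and every nonempty set $E$ tested for it.*

*(a) If $k\ge K$, then (6) does not reject.*

*(b) If $E$ contains $v$ cells with $|P_e-\bar p_{\bar e}|\ge\Delta/4$, and $vq\Delta^2\ge2^{18}\sqrt{|E|}$, then (6) rejects.*

*Proof.* Condition on the public samples, the lists, and the state-action parts of the test samples. These determine all policies and $E$. The test outcomes and reference samples remain independent. Cells of one row are disjoint, so the vectors $A_j=(A_{e,j})_{e\in E}$ are independent. They have a common mean $m$, with
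$$m_e=(\bar M_{\bar e}/M_{\bar e})(P_e-\bar p_{\bar e}).$$
If $b$ contains $r_b\ge1$ cells of $E$, then (F1) gives $\bar M_b\ge\ell qr_b/2$, and then $\bar M_b/4\le M_b\le4\bar M_b$.

Let $M'_b$ count the $j$-th reference samples in $b$. Its second moment is at most $\bar M_b^2+\bar M_b\le2\bar M_b^2$. Write
$$A_{e,j}=\frac{M'_{\bar e}}{M_{\bar e}}(\bar o_{e,j}-P_e)+\frac1{M_{\bar e}}\sum_o(P_e-o).$$
Given the reference samples, the first terms are independent and centered. So they are uncorrelated with each other and with the second terms, and each has variance at most $8/q$.

For a unit vector $\alpha$, the $\alpha$-weighted sum of the second terms is a sum over independent rounds. Its variance is at most
$$\sum_b\frac{\bar M_b}{M_b^2}\Big(\sum_{\bar e=b}|\alpha_e|\Big)^2\le\sum_b\frac{16r_b}{\bar M_b}\sum_{\bar e=b}\alpha_e^2\le\frac{16}q.$$
Thus $\mathrm{Cov}(A_j)\preceq(24/q)I$.

Consequently $q\langle A_{2j-1},A_{2j}\rangle$ has mean $\lambda=q\|m\|^2$ and variance at most $576|E|+48\lambda$. It lies within $48\sqrt{|E|}+14\sqrt\lambda$ of $\lambda$ with probability at least $3/4$, and so the median does w.h.p.

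In case (a), $\lambda=0$. In case (b), $\lambda\ge vq\Delta^2/256\ge1024\sqrt{|E|}$, so the median is at least $\lambda/2-48\sqrt{|E|}>48\sqrt{|E|}$. □

**Lemma 5.2.** *For a suitable $\Gamma\lesssim1$, w.h.p. every epoch with $k\ge K$ is accepted and has $\sum_t\mathrm{Reg}(\pi_t)\lesssim\sqrt{d^kN}$.*

*Proof.* Here $\bar p_b=P_b$, so by (F1) the true model is always feasible in step 1. Hence
$$U_t^+\ge U^\pi+80\tau E_\pi w_t\quad\text{for every }\pi.\tag{7}$$
The policy $\pi_t$ takes an action with a positive gap only where $32\tau w_t>1$, and all gaps are $\tilde O(1)$. So (1) and (2) give $U_t^+-U^{\pi_t}\lesssim E_{\pi_t}w_t$.

Since $U^{\pi_t}\le U^*\le U_t^+$, (F2) bounds the regret of step 1. It also gives $\epsilon:=U^+-U^*\lesssim\sqrt{d^k/N}$ for the frozen round. By (7),
$$80\tau E_\pi w\le\mathrm{Reg}(\pi)+\epsilon\quad\text{for every }\pi.\tag{8}$$

We have $U\le U^+=U^*+\epsilon$. By (2), $|(Q-P)h|\le8\tau w$. Applying (1) and (8) to $\pi^*$ gives $U^*-U\le\epsilon/10$. For any $\pi$, they then give
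$$\mathrm{Reg}(\pi)\le\tfrac\epsilon{10}+E_\pi G+40\tau E_\pi w\le E_\pi G+\tfrac12\mathrm{Reg}(\pi)+\epsilon.$$
So $\mathrm{Reg}(\pi)\le2E_\pi G+2\epsilon$, and (F3) bounds the regret of step 4. The survey costs at most $\sqrt N$.

The first test passes because $|\hat p_b-P_b|\le w_b$ and $|P_b-Q_b|\le2w_b$. The second passes by Lemma 5.1(a). Finally, $U^--U^*\lesssim\sqrt{d^k/N}$ by the same argument for the previous epoch. With (F4), the monitored sum is therefore $\tilde O(\sqrt{d^kN})$. None of these bounds involves $\kappa$ or $\Gamma$, so a large enough $\Gamma\lesssim1$ prevents rejection. □

**Lemma 5.3.** *W.h.p., every accepted epoch with $k<K$ satisfies*
$$U^*-U\lesssim\frac{\Phi(\kappa,D)}{\sqrt N}+\frac{\kappa D}N.$$

*Proof.* Write $\nu^*=\nu^{\pi^*}$. By (1),
$$U^*-U=E_{\pi^*}[(P-Q)h-g-G].\tag{9}$$

*Poorly sampled pairs.* Let $F$ be the set of pairs with $32\tau w>1$. In the first $N/2$ rounds we have $w_t\ge w$, so the exception in step 1 gives $\nu^{\pi_t}(F)\ge\nu^*(F)/(\kappa|A|)$. By (F2), $\nu^*(F)\lesssim\kappa D/N$. The integrand in (9) is at most $4\tau$, so $F$ contributes $\tilde O(\kappa D/N)$.

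*Violators.* For a depth-$K$ cell $e$, put $\gamma_e=|P_e-Q_{\bar e}|$, and call $e$ a *violator* if $\gamma_e>8w_{\bar e}$. The first test passed, so $|\bar p_b-Q_b|\le4w_b$ by (F1). Every violator therefore has
$$|P_e-\bar p_{\bar e}|\ge\gamma_e/2.\tag{10}$$
Outside $F$, (2) gives
$$(P-Q)h-g\le4\tau\sum_{e\ni(s,a)}(\gamma_e-8w_{\bar e})\le\Lambda\max\{\gamma_e:\ e\ni(s,a)\text{ a violator}\},$$
where an empty maximum is zero. Round $\gamma_e$ up to a power of two $\Delta_e$, and let $u_e=\nu^*\{(s,a)\in e:G(s,a)\le\Lambda\Delta_e\}$. Then the complement of $F$ contributes at most $\Lambda\sum_e\Delta_eu_e$ to (9), summed over violators.

Violators with $\Delta_e<1/N$ or $u_e<1/N$ contribute $\tilde O(D/N)$. Divide the others into $\tilde O(1)$ groups by their row, the value $\Delta=\Delta_e$, and the power of two $u$ with $u\le u_e<2u$. These groups are determined before the survey begins.

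Fix a group of $v$ cells and put $x=\sqrt N\,vu\Delta$. Its cells are disjoint, so $v\le D$, $vu\le1$ and $\Delta\ge x/\sqrt N$. Let $H=2^{18}$ and $\kappa'=4\ell|A|\kappa$. It suffices to show that the epoch rejects if
$$x\ge H\ell\,\Phi(\kappa',D)+2\kappa'D/\sqrt N.\tag{11}$$

*Listed violators become complete.* Consider a depth-$K$ list with the group's row and $\Delta$. While a cell of the group is active on it, each probing round puts the test sample in that cell with probability at least $u/(\kappa|A|)$. By Chernoff's bound, the cell becomes complete w.h.p. provided that
$$q\le q_0:=\frac{Nu}{\kappa'}=\frac{x\sqrt N}{\kappa'v\Delta}.$$
By (10), it then counts in Lemma 5.1(b). There are two cases.

*Case 1: $q_0\Delta^2\ge H$.* Take $q=H/\Delta^2\le q_0$. Then $1\le q\Delta\le H\sqrt N/x\le\sqrt N$, so this seen list exists, with $r=\sqrt N\Delta/H$. Each survey state matches the group with probability at least $vu/\kappa$, and $rvu/\kappa=x/(H\kappa)\ge\ell$. So w.h.p. the list contains a cell of the group. The test on that single cell rejects.

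*Case 2: $q_0\Delta^2<H$.* Let $q$ be the largest power of two not exceeding $q_0$. By (11), $q_0\Delta\ge2$, and so $1\le q\Delta<H/\Delta\le\sqrt N$. This random list therefore exists. Let $E$ be the set of its complete cells, so that $|E|\le\min(r,D)$. We have
$$r\le\frac{2\kappa'v}x,\qquad H>q_0\Delta^2\ge\frac{x^2}{\kappa'v}.\tag{12}$$

If $r\ge D$, the whole group is listed. Then $vq\Delta^2\ge x^2/(2\kappa')\ge H\sqrt D$ by (11), and the test rejects.

If $r<D$, the expected number of listed cells of the group is $\bar v=rv/D$. It satisfies $\bar vq\Delta^2=\sqrt N\Delta v/D\ge xv/D$. Using both parts of (12), and then (11),
$$\frac{(\bar vq\Delta^2)^2}{r}\ge\frac{x^3v}{2\kappa'D^2}\ge\frac{x^5}{2H\kappa'^2D^2}\ge(H\ell)^2.$$
Since $q\Delta^2<H$, this also gives $\bar v\ge\ell$. By Chernoff's bound for sampling without replacement, w.h.p. at least $\bar v/2$ cells of the group are listed. As $(\bar v/2)q\Delta^2\ge H\sqrt r$, the test rejects. □

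It remains to add up the epochs. By Lemma 5.2, the level never exceeds $\max(K,2)$, and an epoch at that level costs $\tilde O(\sqrt{d^kN})$.

At a lower level, the first epoch has at most ten rounds. Every later epoch has at most $3N$ rounds and follows an accepted one. The monitor, (F4) and Lemma 5.3 give
$$\sum_t\mathrm{Reg}(\pi_t)\le3N(U^*-U^-)_++\Gamma\sqrt{d^kN}+C\sqrt{N\ell}\ \lesssim\ \Phi(\kappa,D)\sqrt N+\kappa D.$$

Step 1 changes policy $\tilde O(\min(N,d^k))\lesssim\sqrt{d^kN}$ times. Step 4 changes it $\tilde O(\sqrt N)$ times, because $r\le\sqrt N$. There are $\tilde O(1)$ epochs, each with $N\le4T$. Substituting in (5) proves the upper bound.

**Theorem 5.4.** *On every $\tau$-mixing, $\kappa$-ergodic SSLP instance of in-degree $K$, with probability at least $1-\delta$, LPT has regret*
$$\tilde O\big(\Phi(\kappa,d^K)\sqrt T+\kappa d^K\big).$$
*If $K\le2$, its regret is $\tilde O(\sqrt T)$, with no dependence on $\kappa$.*

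## 6. Results

Under (3) we have $\kappa D\le D^2\le\sqrt{DT}$, so the additive term in Theorem 5.4 is dominated. Theorems 3.4 and 5.4 therefore match.

**Corollary 6.1.** *Under (3), LPT is $(\tilde O(1),\tilde O(\Phi(\kappa,D)))$-good for SSLP. Conversely, every $(B,B')$-good learner with $B=\tilde O(1)$ has $\Phi(\kappa,D)\lesssim B'$.*

If $K$ is known, starting LPT at level $K$ gives the coefficient $\sqrt D$. This is optimal by the last case in the proof of Theorem 3.4. The table lists the coefficients of $\sqrt T$ under (3), up to $\tilde O(1)$ factors. The last two columns assume $B=\tilde O(1)$, and the last needs the larger $n$ of Theorem 4.1.

| Range of $\kappa$ | SSLP, $K$ known | SSLP, $K$ unknown | SLP, $K$ unknown |
|---|---|---|---|
| $14\le\kappa\le d^{K/4}$ | $d^{K/2}$ | $d^{K/2}$ | at least $\kappa d^{K/2}$ |
| $d^{K/4}\le\kappa\le d^{2K/3}$ | $d^{K/2}$ | $(\kappa d^K)^{2/5}$ | at least $\kappa d^{K/2}$ |
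| $d^{2K/3}\le\kappa\le d^K$ | $d^{K/2}$ | $\kappa$ | at least $\kappa d^{K/2}$ |

In the units of Chakraborty and Stone, LPT has average return at least $U^*-\epsilon$ once its horizon reaches $\tilde O(\Phi^2/\epsilon^2+\kappa d^K/\epsilon)$. For $\kappa\le d^{K/4}$ and $\epsilon\le1/\kappa$, this keeps their factor $d^K$ and replaces $T(\epsilon)^3/\epsilon^7$ by $1/\epsilon^2$. LPT does not need their Condition 1, but it does need a mixing bound for all policies.

The lower bounds concern one learner judged on simple and complex FMDPs at the same horizon. They do not rule out a better dependence on $d^K$ for a learner that is given $\epsilon$ and may lose $\epsilon$ per step forever. We also do not claim that the hard FMDPs satisfy Condition 1.

## 7. Conclusion and Future Work

For ordered factors, and in the range (3), ergodicity fully substitutes for knowledge of the in-degree up to $\kappa=d^{K/4}$. Beyond that threshold the cost rises in two stages, until the coefficient of $\sqrt T$ is squared at $\kappa=d^K$. We leave open a matching upper bound for unordered factors, lower bounds for binary factors, the optimal regret at shorter horizons, and an efficient implementation of LPT.

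## References

Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

Chakraborty, D. and Stone, P. Structure learning in ergodic factored MDPs without knowledge of the transition function's in-degree. In *ICML*, 2011.

Diuk, C., Li, L., and Leffler, B. R. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*, 2009.

Foster, D. J., Krishnamurthy, A., and Luo, H. Model selection for contextual bandits. In *NeurIPS*, 2019.

Guo, Z. D. and Brunskill, E. Sample efficient feature selection for factored MDPs. arXiv:1703.03454, 2017.

Hadiji, H. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

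Lattimore, T. The Pareto regret frontier for bandits. In *NIPS*, 2015.

Lee, J. N., Pacchiano, A., Muthukumar, V., Kong, W., and Brunskill, E. Online model selection for reinforcement learning with function approximation. In *AISTATS*, 2021.

Marinov, T. V. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. In *NeurIPS*, 2021.

Masoumian, A. and Wright, J. R. Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069, 2024.

Osband, I. and Van Roy, B. Near-optimal reinforcement learning in factored MDPs. In *NIPS*, 2014.

Pacchiano, A., Dann, C., Gentile, C., and Bartlett, P. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755, 2008.

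Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Rosenberg, A. and Mansour, Y. Oracle-efficient regret minimization in factored MDPs with unknown structure. In *NeurIPS*, 2021.

Strehl, A. L., Diuk, C., and Littman, M. L. Efficient structure learning in factored-state MDPs. In *AAAI*, 2007.

Wang, M. Primal-dual π learning: sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100, 2017.
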